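# Approximation Thresholds of the CTA Problem With $L_2$ Distances on Compensable Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a statistical table by moving each sensitive cell out of a forbidden interval at minimum total distortion. For the squared Euclidean distance, Castro, Frangioni and Gentile (2014) derived a Perspective Reformulation (PR) and observed that asymmetric protection levels made their instances easier. We determine how far any polynomial-time method can improve the worst-case guarantee of the PR bound on the following class of tables: non-sensitive cells are unbounded, and each sensitive cell can be moved, leaving the other sensitive cells in place, at no more than $\gamma$ times its own cost. The PR bound is then within a factor $\gamma$ of the optimum. If the sensitive values must stay nonnegative, every smaller factor is NP-hard to achieve. If there are no bounds and the upper protection levels are $\alpha\ge1$ times the lower ones, the best factor, unless P = NP, is a number $\rho(\gamma,\alpha)$ attained by a semidefinite bound. This number has a closed form for $\alpha=1$, is strictly larger for $\alpha>1$, and has order $\min\{\gamma,(\alpha^2\gamma)^{2/3}\}$. The hard instances are linked tables with $\chi^2$ weights, or three-way tables with general weights.

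**keywords** Mixed Integer Quadratic Programming, Perspective Reformulation, Controlled Tabular Adjustment, Semidefinite Relaxation, Hardness of Approximation

## 1 Introduction

A statistical agency that publishes a table has to hide the cells from which a respondent's data could be estimated. Controlled Tabular Adjustment (Dandekar and Cox 2002, Castro 2006) does this by moving each such cell up or down by at least a prescribed *protection level*, and changing other cells so that the table still adds up. Choosing the directions that keep the published table closest to the true one is a combinatorial problem.

Castro et al. (2014) studied this problem with the $L_2$ distance. They computed the convex envelope of the cost of one sensitive cell, which gives a Perspective Reformulation in the sense of Frangioni and Gentile (2006), and showed that for totally symmetric data it reduces to a simple quadratic model, called (MIQP+). These models were much faster than the natural one, but large gaps remained on several instances. Asymmetric protection levels made the instances easier, and the authors advised practitioners to use them.

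This leaves two questions. Does some other efficiently computable bound have a better guarantee than one that convexifies a single cell at a time? And does asymmetry improve the best possible guarantee?

We answer both for tables with unbounded non-sensitive cells, in terms of a number $\gamma$ that measures the cost of compensating one sensitive cell. The PR bound is within a factor $\gamma$ of the optimum, and unless P = NP the following holds for general tables.

- If the published sensitive values must be nonnegative, no polynomial-time method guarantees a smaller factor. This covers all tractable reformulations, polynomial-time cut generation and polynomially truncated enumeration. It holds with $\chi^2$ weights and protection levels that are fixed percentages of the cell value.
- If the cells have no bounds and the levels are symmetric, the guarantee can be improved to exactly $\gamma F_1(F_3^{-1}(1/\gamma))$, where $F_k$ is the $\chi^2_k$ distribution function. For instance, a factor 4 can be lowered to about 2.92 and no further.
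- Without bounds, asymmetry strictly worsens the best guarantee, and drives it back to $\gamma$ as the asymmetry grows.

We know of no published approximation threshold for CTA. The symmetric unbounded case is an instance of norm minimization under concave quadratic constraints. For that problem Luo et al. (2007) showed that the worst-case ratio of the semidefinite relaxation is quadratic in the number of constraints, and Karnin et al. (2012) excluded an approximation scheme for its furthest hyperplane form. Chandrasekaran et al. (2025) study the related minimum-cost nowhere-zero flows, with linear costs. Charikar et al. (2011) show that balancing signs over a set system is hard, matching a random choice up to a constant factor. Here the constant itself is at issue.

Several of our tools are known. Independent rounding goes back to Raghavan and Thompson (1987), and its combination with a Gaussian projection to Feige and Langberg (2006) and Charikar and Wirth (2004). Encoding Smooth Label Cover by linear equations is the method of Guruswami et al. (2016) and Briët et al. (2017), and our Lemma 2 is their argument with an error term. Replicating variables to shrink the diagonal of a quadratic form, and using the $\ell_1$ bound on the coefficients of a bounded linear function, are ideas from the hardness of quadratic maximization (Arora et al. 2005). Our contributions are the thresholds, their dependence on bounds and asymmetry, and a construction that realizes them with table relations and $\chi^2$ weights without losing a constant.

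## 2 The CTA problem on compensable tables

Following Castro et al. (2014), an instance consists of:

- cells $i\in\mathcal N$ with values $a_i$ and weights $w_i>0$, where the choice $w_i=1/a_i$ gives the $\chi^2$ weights;
- relations, each stating that a total cell is the sum of some inner cells, which impose $Az=0$ on the deviations $z$ (cells that must not change are left out of $z$);
- a nonempty set $\mathcal S$ of sensitive cells, with complement $\mathcal U$;
- for each $i\in\mathcal S$, protection levels $l_i,u_i>0$ and possibly infinite bounds $\bar l_i\le -l_i$ and $\bar u_i\ge u_i$.

The problem is
$$\mathrm{OPT}=\min\Big\{\sum_{i\in\mathcal N}w_iz_i^2\ :\ Az=0,\ \ z_i\in[\bar l_i,-l_i]\cup[u_i,\bar u_i]\ \ i\in\mathcal S\Big\}.\tag{1}$$
We put no bounds on the adjustable non-sensitive cells. With such bounds even feasibility is NP-hard, since one relation with $z_i=\pm l_i$ and a tightly bounded total expresses Partition.

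The continuous relaxation of the Perspective Reformulation has the value
$$\mathrm{PR}=\min\ \sum_{i\in\mathcal U}w_iz_i^2+\sum_{i\in\mathcal S}w_i\Big(\frac{(z_i^+)^2}{y_i}+\frac{(z_i^-)^2}{1-y_i}\Big)\tag{2}$$
subject to $Az=0$ and, for $i\in\mathcal S$,
$$z_i=z_i^+-z_i^-,\quad u_iy_i\le z_i^+\le\bar u_iy_i,\quad l_i(1-y_i)\le z_i^-\le-\bar l_i(1-y_i),\quad 0\le y_i\le1.$$
Inequalities with an infinite bound are dropped. A fraction with zero denominator is $0$ if its numerator is zero, and $+\infty$ otherwise. If $l_i=u_i$ for all $i$, then PR and the relaxation of (MIQP+) both equal $\sum_{\mathcal S}w_il_i^2$, attained at $z=0$ and $y_i=1/2$.

We call the instance *$\gamma$-compensable* if for each $i\in\mathcal S$ there is a vector $z$ with
$$Az=0,\qquad z_i=1,\qquad z_j=0\ \ (j\in\mathcal S\setminus\{i\}),\qquad \sum_{j\in\mathcal N}w_jz_j^2\le\gamma w_i.$$
For example, a $k$-way table with adjustable non-sensitive totals and unit or $\chi^2$ weights is $2^k$-compensable, whatever its size. It suffices to move the cell together with the $2^k-1$ totals that contain it.

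In a $\gamma$-compensable instance every $x\in\mathbb R^{\mathcal S}$ extends to a solution of $Az=0$. The least cost of the non-sensitive part of an extension is a quadratic form $x^TPx$ with $P\succeq0$ and $P_{ii}\le(\gamma-1)w_i$. Thus (1) amounts to minimizing
$$f(x)=x^T(W+P)x,\qquad W=\operatorname{diag}(w_i)_{i\in\mathcal S},$$
over the admissible values of the sensitive cells.

As a small example, take a $2\times2$ table with fixed totals, unit weights and one sensitive cell with $l_1=u_1=10$. Then $\gamma=4$, $\mathrm{PR}=100$ and $\mathrm{OPT}=400$. This particular gap is easy to close, so it says nothing yet about the limits of stronger bounds.

## 3 Guarantees of the perspective and semidefinite bounds

Throughout, the instance is $\gamma$-compensable and $\gamma>1$. If a random vector $x$ has independent coordinates with means $\xi_i$ and variances $\sigma_i^2$, then
$$\mathbb E f(x)=f(\xi)+\sum_{i\in\mathcal S}(w_i+P_{ii})\sigma_i^2\le\xi^TP\xi+\sum_{i\in\mathcal S}w_i(\xi_i^2+\gamma\sigma_i^2).\tag{3}$$

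Given a solution of (2), choose independently $x_i=z_i^+/y_i$ with probability $y_i$, and $x_i=-z_i^-/(1-y_i)$ otherwise. These values are admissible, $\mathbb Ex_i=z_i$, and $\mathbb Ex_i^2$ is the perspective term in (2). Moreover $z_{\mathcal S}^TPz_{\mathcal S}\le\sum_{\mathcal U}w_iz_i^2$. Hence (3) gives $\mathrm{OPT}\le\gamma\,\mathrm{PR}$.

To do better, the protection senses have to be correlated. Suppose that there are no bounds and that $u_i=\alpha l_i$ for all $i$, where $\alpha\ge1$ is the asymmetry parameter of Castro et al. (2014). Linearizing $(x_i+l_i)(x_i-u_i)\ge0$ gives the standard semidefinite relaxation
$$\mathrm{SDP}=\min\big\{\langle W+P,X\rangle\ :\ X\succeq mm^T,\ \ X_{ii}\ge l_iu_i+(u_i-l_i)m_i\ \ i\in\mathcal S\big\}.\tag{4}$$
Rescaling the variables preserves $P_{ii}\le(\gamma-1)w_i$, so we may assume $l_i=1$. Let
$$F=(-\infty,-1]\cup[\alpha,\infty),\qquad d(\xi)=\max\{0,(\xi+1)(\alpha-\xi)\},\qquad h(\xi)=\xi^2+\gamma d(\xi).$$
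A point $\xi\notin F$ can be rounded at random to $-1$ or $\alpha$, keeping its mean, and $d(\xi)$ is the resulting variance. The function $d$ is bounded and $(1+\alpha)$-Lipschitz.

A *profile* $\mu$ is a finite nonempty list of points $(m_\tau,s_\tau)$ with masses $\mu_\tau>0$, where $s_\tau\ge0$ and $s_\tau^2\ge d(m_\tau)$. With $g$ a standard normal variable, put
$$Q_\mu=\sum_\tau\mu_\tau(m_\tau^2+s_\tau^2),\qquad G_\mu(t,c)=\sum_\tau\mu_\tau\,\mathbb E\,h(tm_\tau+cs_\tau g),$$
$$\Psi(\mu)=\inf_{t\in\mathbb R,\ c\ge0}\frac{G_\mu(t,c)}{Q_\mu},\qquad\rho(\gamma,\alpha)=\sup_\mu\Psi(\mu).\tag{5}$$

Take a solution of (4) and let $\Sigma=X-mm^T$, so that $\Sigma_{ii}\ge d(m_i)$. Omitting zero masses, form the profile with

- mass $w_i$ at $(m_i,\sqrt{\Sigma_{ii}})$ for each $i\in\mathcal S$;
- mass $m^TPm$ at $(-1,0)$;
- mass $\langle P,\Sigma\rangle/\alpha$ at $(0,\sqrt\alpha)$.

Then $Q_\mu=\mathrm{SDP}$. For any $t$ and $c$, draw a Gaussian vector $\xi$ with mean $tm$ and covariance $c^2\Sigma$, and round its coordinates outside $F$ independently. By (3), the expected cost is at most
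$$t^2m^TPm+c^2\langle P,\Sigma\rangle+\sum_{i\in\mathcal S}w_i\,\mathbb Eh(\xi_i)\le G_\mu(t,c),$$
where we used $h(\xi)\ge\xi^2$ at the last two points of the profile. We have proved the following.

**Theorem 1** *Every $\gamma$-compensable instance of (1) satisfies $\mathrm{PR}\le\mathrm{OPT}\le\gamma\,\mathrm{PR}$. If it has no bounds and $u_i=\alpha l_i$ for all $i\in\mathcal S$, then also $\mathrm{SDP}\le\mathrm{OPT}\le\rho(\gamma,\alpha)\,\mathrm{SDP}$.*

The second statement also covers sufficiently wide finite bounds. Rounding $\xi=0$ shows that $\mathrm{OPT}\le\gamma\sum_{\mathcal S}w_jl_ju_j$, so bounds beyond $(\gamma\sum_{\mathcal S}w_jl_ju_j/w_i)^{1/2}$ have no effect.

The evaluation of (5) is a separate computation, which we give in Appendix A.

**Theorem 2** *Let $\gamma>1$.*

*(i) If $b>0$ is defined by $\mathbb E[g^2\mathbf 1_{|g|<b}]=1/\gamma$, then $\rho(\gamma,1)=\gamma\Pr(|g|<b)=\gamma F_1(F_3^{-1}(1/\gamma))$.*

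*(ii) For every $\alpha>1$ we have $1<\rho(\gamma,1)<\rho(\gamma,\alpha)\le\gamma$. Moreover $\rho(\gamma,\alpha)\to\gamma$ as $\alpha\to\infty$.*

*(iii) For all $\alpha\ge1$, $\rho(\gamma,\alpha)=\Theta(\min\{\gamma,(\alpha^2\gamma)^{2/3}\})$, with absolute constants.*

Table 1: The two guarantees for symmetric levels without bounds (rounded).

| PR: $\gamma$ | 1.25 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| SDP: $\rho(\gamma,1)$ | 1.21 | 1.75 | 2.92 | 5.55 | 26.5 |

## 4 Hard tables

We now show that neither factor in Theorem 1 can be lowered. We say that *factor $r$ is NP-hard* on a class if, given an instance of the class and a number $\nu>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\nu$ from $\mathrm{OPT}>r\nu$. Unless P = NP, this rules out both polynomial-time lower bounds and polynomial-time heuristics with guarantee $r$.

**Theorem 3** *Fix rationals $\gamma>1$, $\alpha\ge1$ and $\beta\ge1$. Consider the $\gamma$-compensable instances with $\chi^2$ weights in which every sensitive cell has $a_i=\beta$, $l_i=1$ and $u_i=\alpha$.*

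*(i) If the only bounds are $a_i+z_i\ge0$ for $i\in\mathcal S$, then every factor $1<r<\gamma$ is NP-hard. For $\alpha=1$ one can take $\nu=\mathrm{PR}$.*

*(ii) If there are no bounds, then every factor $1<r<\rho(\gamma,\alpha)$ is NP-hard.*

In (i), the cheap solutions have $z_i\in\{-1,\alpha\}$ on $\mathcal S$ and $z_i=0$ on $\mathcal U$. The hardness therefore survives any further bounds that allow these values, including nonnegativity of all cells and the totally symmetric bounds of Castro et al. (2014).

Below, $\varepsilon$ is a small fixed rational with $0<\varepsilon<\min\{1/2,\gamma-1\}$.

### 4.1 From linear systems to tables

The first step builds a table in which *every* protected solution pays nearly the rounding cost $h$ of Section 3.

**Lemma 1** *Let $C$ be an integer $R\times N$ matrix with entries of absolute value at most an integer $D\ge1$. Let $\mathcal B\subseteq[N]$ be nonempty, and let $\Lambda$ be a positive integer. In time polynomial in $R,N,D,\Lambda$ one can build an instance as in Theorem 3 (ii) such that, for a suitable positive multiple $\operatorname{cost}(z)$ of its objective:*

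*(a) if $C\xi=0$, $\sum_p\xi_p=0$ and $\xi_p\in F$ for $p\in\mathcal B$, then some feasible $z$ has $\operatorname{cost}(z)=\|\xi\|_2^2$;*

*(b) every feasible $z$ determines a vector $\xi\in\mathbb R^N$, whose entries in $\mathcal B$ are averages of sensitive deviations, such that*
$$\operatorname{cost}(z)\ge(1-\varepsilon)\sum_{p\in\mathcal B}h(\xi_p)+\Lambda\|C\xi\|_\infty^2.$$

*Proof.* Let $\tilde C$ be obtained by adding $D$ to every entry of $C$ and appending the row $(D,\dots,D)$. Its entries lie in $[0,2D]$. Each row of $C$ is a difference of two rows of $\tilde C$, so $\|C\xi\|_\infty^2\le2\|\tilde C\xi\|_2^2$. Put $L=\lceil4\Lambda D(R+1)N/\varepsilon\rceil$, and let $K$ be the least prime above $\max\{2LD,\gamma N\}$.

Create *base cells* $(p,k)$ of value $\beta$, for $p\in[N]$ and $k\in\mathbb Z_K$. Those with $p\in\mathcal B$ are sensitive.

To *attach a price* $\omega$ to a set $I$ of base cells, where $0<\omega|I|<1$, add a non-sensitive filler cell of value $a'=\beta(1/\omega-|I|)/2$ and a non-sensitive total of $I$ and the filler. Write $z(I)=\sum_{i\in I}z_i$. With $\chi^2$ weights, the least cost of the two new cells is
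$$\frac{z(I)^2}{a'+(a'+\beta|I|)}=\frac{\omega}{\beta}\,z(I)^2.$$
After these cells are optimized out, $\beta$ times the objective is therefore
$$\sum_{p,k}z_{pk}^2+\sum_I\omega_I\,z(I)^2.\tag{6}$$
We let $\operatorname{cost}(z)$ be $\beta/K$ times the objective. Prices are attached to two families of sets, ignoring empty ones:

- the sets $I_{kk'}=\{(p,k+pk'):p\in[N]\}$, for $k,k'\in\mathbb Z_K$, get the price $\omega_1=(\gamma-\varepsilon-1)/K$;
- the sets $J_{jk}=\{(p,k+i):p\in[N],\ 1\le i\le L\tilde C_{jp}\}$, for each row $j$ of $\tilde C$ and $k\in\mathbb Z_K$, get the price $\omega_2=\varepsilon/(2LD(R+1)N)$.

These sets have sizes $N$ and at most $2LDN$, respectively, so $\omega|I|<1$ in both cases. A base cell lies in $K$ sets of the first family and at most $2LD(R+1)$ sets of the second. Moving it alone by one unit makes (6) at most $1+(\gamma-\varepsilon-1)+\varepsilon=\gamma$. The instance is thus $\gamma$-compensable.

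For (a), set $z_{pk}=\xi_p$. Then $z(I_{kk'})=\sum_p\xi_p=0$ and $z(J_{jk})=L(\tilde C\xi)_j=0$. No filler or total has to change, and the cost is $\|\xi\|_2^2$.

For (b), let $\xi_p$ and $\sigma_p^2$ be the mean and variance of the list $(z_{pk})_k$. The first sum in (6) is $K\sum_p(\xi_p^2+\sigma_p^2)$. For uniform $(k,k')$ the indices $k+pk'$ are uniform and pairwise independent, because $K>N$ is prime. Hence
$$\omega_1\sum_{k,k'}z(I_{kk'})^2=K(\gamma-\varepsilon-1)\Big[\Big(\sum_p\xi_p\Big)^2+\sum_p\sigma_p^2\Big].$$
The mean of $z(J_{jk})$ over $k$ is $L(\tilde C\xi)_j$. By convexity and the choice of $L$,
$$\omega_2\sum_{j,k}z(J_{jk})^2\ge K\omega_2L^2\|\tilde C\xi\|_2^2\ge K\Lambda\|C\xi\|_\infty^2.$$
Adding the three parts gives
$$\operatorname{cost}(z)\ge\sum_p\big(\xi_p^2+(\gamma-\varepsilon)\sigma_p^2\big)+\Lambda\|C\xi\|_\infty^2.$$
For $p\in\mathcal B$, averaging $(z_{pk}+1)(z_{pk}-\alpha)\ge0$ over $k$ shows that $\sigma_p^2\ge d(\xi_p)$. Since $\gamma-\varepsilon\ge(1-\varepsilon)\gamma$, (b) follows. ∎

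### 4.2 Hard linear systems

Let $M$ be a fixed rational $T\times q$ matrix with at least one nonconstant row. Let $m_\tau$ and $s_\tau^2$ be the mean and variance of its row $\tau$. For an integer $n$, put $\Omega=[T]\times[q]^n$ and define the linear map $Z:\mathbb R^n\to\mathbb R^\Omega$ by
$$(Z\lambda)_{\tau,x}=\sum_{i=1}^n\lambda_iM_{\tau,x_i}.$$
For fixed $\tau$ and uniform $x$, this is a sum of independent terms, with
$$\text{mean }\ m_\tau\sum_i\lambda_i\qquad\text{and variance }\ s_\tau^2\|\lambda\|_2^2.\tag{7}$$
For a coordinate vector $e_i$, the entries of $Ze_i$ are those of $M$, each repeated equally often. The next lemma is proved in Appendix B.

**Lemma 2** *For each such $M$ and each $\delta\in(0,1)$ there are constants $n$ and $D$ with the following property. Given a finite set $V$ and an integer matrix $C$, with columns indexed by $V\times\Omega$ and entries of absolute value at most $D$, it is NP-hard to distinguish these cases:*

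- *YES: there is $\xi=(\xi_v)_{v\in V}$ with $C\xi=0$ and every $\xi_v\in\{Ze_1,\dots,Ze_n\}$.*
- *NO: whenever $\|C\xi\|_\infty\le1$, there are $\lambda_v\in\mathbb R^n$ with $\|\xi_v-Z\lambda_v\|_\infty\le\delta$ for all $v$, and at least $(1-\delta)|V|$ indices $v$ satisfy*
$$\|\lambda_v\|_\infty<\delta\qquad\text{or}\qquad\|\lambda_v\|_2>1/\delta.\tag{8}$$

In both parts of the proof of Theorem 3 we put $N=|V||\Omega|$ and take $\delta\le\varepsilon$ sufficiently small.

### 4.3 Nonnegative cells

We prove Theorem 3 (i). Write $\alpha=q_2/q_1$ with positive integers $q_1,q_2$. Let $M$ be one row with $q_2$ entries $-1$ and $q_1$ entries $\alpha$, which has mean $0$ and variance $\alpha$. Take $C$ from Lemma 2, with $\delta<1/(\beta+1)$. Apply Lemma 1 with $\mathcal B=[N]$ and $\Lambda=\lceil\gamma\alpha N\rceil$, and add the bounds $z_i\ge-\beta$ on $\mathcal S$.

In the YES case $\xi$ has entries in $\{-1,\alpha\}$ and sum zero. The solution constructed in Lemma 1 (a) satisfies the bounds and has cost $\alpha N$. When $\alpha=1$ its objective value is $\sum_{\mathcal S}w_il_i^2=\mathrm{PR}$.

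In the NO case take any feasible $z$, and the vector $\xi$ of Lemma 1 (b). If $\|C\xi\|_\infty>1$, the cost exceeds $\gamma\alpha N$. Otherwise, take the vectors $\lambda_v$ of Lemma 2.

All entries of $\xi$ are at least $-\beta$, so all entries of $Z\lambda_v$ are at least $-\beta-1$. Choose $x$ with $M_{1,x_i}=-1$ when $\lambda_{vi}>0$, and $M_{1,x_i}=\alpha$ otherwise. Then $(Z\lambda_v)_{1,x}\le-\|\lambda_v\|_1$, and hence $\|\lambda_v\|_1\le\beta+1$. This excludes the second alternative in (8). For at least $(1-\delta)|V|$ indices we therefore have
$$\|\lambda_v\|_2^2\le\|\lambda_v\|_\infty\|\lambda_v\|_1\le\delta(\beta+1).$$
By (7), the entries of such a $\xi_v$ have mean absolute value at most $\sqrt{\alpha\delta(\beta+1)}+\delta$. Since $d(0)=\alpha$ and $d$ is Lipschitz, the mean of $h$ over these entries is at least $(1-\varepsilon)\gamma\alpha$ for small $\delta$.

Thus $\operatorname{cost}(z)\ge(1-\varepsilon)^3\gamma\alpha N$. Choosing $\varepsilon$ with $(1-\varepsilon)^3\gamma>r$ completes the proof. ∎

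### 4.4 Unbounded cells

We prove Theorem 3 (ii). Write $\rho=\rho(\gamma,\alpha)$ and take $\varepsilon$ with $(1-\varepsilon)\rho>1$. Choose a profile with $\Psi(\mu)>(1-\varepsilon)\rho$. Some $s_\tau$ is positive, since otherwise $G_\mu(1,0)=Q_\mu$.

We first turn $\mu$ into a matrix. The function $G_\mu(t,c)$ is continuous in all its data, and
$$G_\mu(t,c)\ge t^2\sum_\tau\mu_\tau m_\tau^2+c^2\sum_\tau\mu_\tau s_\tau^2.$$
If some $m_\tau\ne0$, the minimizers stay in a compact set under small changes of the profile, so $\Psi$ is continuous at $\mu$. If all $m_\tau$ vanish, the same holds for changes that keep them zero, since $t$ then plays no role. We may therefore assume that the masses and the $m_\tau$ are rational, increasing the $s_\tau$ slightly if necessary.

For rational $m$, some finite list of rationals in $F$ has mean $m$ and variance $d(m)$: use $m$ itself if $m\in F$, and suitable numbers of copies of $-1$ and $\alpha$ otherwise. For a large integer $k$, the list $(m-k,m+k)$ also lies in $F$. Rational mixtures of the two lists have mean $m$ and variances dense in $[d(m),k^2]$.

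After one more small change, and after repeating points and list entries, we may thus assume that $\mu$ has $T$ points of mass $1/T$, given by the rows of a rational matrix $M$ with entries in $F$. Then $Q=Q_\mu$ is the mean square of the entries of $M$, and
$$G_\mu(t,c)\ge(1-\varepsilon)\rho Q\qquad\text{for all }t\in\mathbb R,\ c\ge0.\tag{9}$$

Take $C$ from Lemma 2 and append $N'=\lceil N/\varepsilon\rceil$ zero columns. Apply Lemma 1, with $\mathcal B$ the set of original columns and $\Lambda=\lceil\gamma QN\rceil$.

In the YES case $\|\xi\|_2^2=QN$. Give each new coordinate the value $-\sum_p\xi_p/N'$. This makes the sum zero, and by Cauchy–Schwarz it adds at most $\varepsilon QN$ to the squared norm. Hence some feasible table has cost at most $(1+\varepsilon)QN$.

In the NO case take a feasible $z$ and its vector $\xi$. We may assume $\|C\xi\|_\infty\le1$, since otherwise the cost exceeds $\rho QN$. Fix $v$ satisfying (8). Let $Y$ and $Y'$ be the entries of $Z\lambda_v$ and $\xi_v$ at a uniformly random $(\tau,x)$. Since $|Y-Y'|\le\delta$, we have $Y'^2\ge(1-\delta)Y^2-\delta$, and so
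$$h(Y')\ge(1-\delta)h(Y)-O(\delta).\tag{10}$$
Here and below the implied constants depend only on $M$, $\alpha$ and $\gamma$. Put $t=\sum_i\lambda_{vi}$ and $c=\|\lambda_v\|_2$.

If $c>1/\delta$, then (7) gives $\mathbb Eh(Y)\ge\delta^{-2}\sum_\tau s_\tau^2/T$, which is at least $\rho Q$ for small $\delta$.

If $\|\lambda_v\|_\infty<\delta$, we use the mean central limit theorem (Goldstein 2010). It states that independent centered variables $X_i$ with total variance $\sigma^2>0$ satisfy, for every 1-Lipschitz function $\varphi$,
$$\Big|\mathbb E\varphi\Big(\sum_iX_i\Big)-\mathbb E\varphi(\sigma g)\Big|\le\sigma^{-2}\sum_i\mathbb E|X_i|^3.$$
Given $\tau$, each centered term of $Y$ is $O(\delta)$ in absolute value, so the right-hand side is $O(\delta)$. If the variance is zero there is no error. Thus $\mathbb E[d(Y)\mid\tau]$ is within $O(\delta)$ of $\mathbb Ed(tm_\tau+cs_\tau g)$, while the second moments agree by (7). It follows that $\mathbb Eh(Y)\ge G_\mu(t,c)-O(\delta)$.

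In both cases (9) and (10) give $\mathbb Eh(Y')\ge(1-2\varepsilon)\rho Q$ for small $\delta$. Summing over $v$, we get $\operatorname{cost}(z)\ge(1-\varepsilon)^2(1-2\varepsilon)\rho QN$. The ratio of this bound to the YES bound tends to $\rho$ as $\varepsilon\to0$. ∎

### 4.5 About three-way tables

The tables of Lemma 1 are linked: many totals share the same base cells. They can be converted into a single three-way table by copying each variable around a cycle, a device in the spirit of De Loera and Onn (2006).

**Corollary 1** *The hardness factors of Theorem 3 also hold, with general positive weights, for $\gamma$-compensable three-way tables in which the empty cells and the row and column totals of each layer are fixed.*

*Proof.* Number the priced sets $I_1,I_2,\dots$, and use these numbers as row and column indices. Give each base cell $i$ its own layer. If $i$ lies in the sets numbered $j_1,\dots,j_e$, where $e\ge K\ge2$, the nonempty cells of its layer are $(j_k,j_k)$ and $(j_k,j_{k+1})$, with $k$ taken cyclically. Each has value $\beta$.

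The fixed totals force one common deviation $z_i$ on the diagonal cells of the layer, and $-z_i$ on its other nonempty cells. The total over all layers at position $(j,j)$ therefore deviates by $z(I_j)$. Give this total the weight $\omega_{I_j}$. Give cell $(j_1,j_1)$ of layer $i$ weight 1 and the role of base cell $i$. Give all other adjustable cells an inverse-polynomial weight, small enough that they cost at most $\varepsilon\sum_iz_i^2$ together.

The new objective lies between (6) and $1+\varepsilon$ times (6), and the table is $(\gamma+\varepsilon)$-compensable. It remains to start from $\gamma-\varepsilon$ in place of $\gamma$, noting that (5) gives $\rho(\gamma-\varepsilon,\alpha)\ge(1-\varepsilon)\rho(\gamma,\alpha)$. ∎

## 5 Conclusions

On general $\gamma$-compensable tables with nonnegative sensitive cells, the Perspective Reformulation already has the best worst-case guarantee available in polynomial time, unless P = NP. For symmetric levels the same is true of (MIQP+). Without bounds the best guarantee is $\rho(\gamma,\alpha)$. The difference arises because the semidefinite rounding needs Gaussian tails, which nonnegativity cuts off.

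In the unbounded case symmetric levels admit the best guarantee, and an asymmetry of order $\gamma^{1/4}$ already brings the threshold back to order $\gamma$. This is compatible with the experiments of Castro et al. (2014), where the benefit of asymmetry was measured on random two-dimensional hierarchical tables. It shows that the benefit does not extend to worst-case guarantees for general tables. Our hardness results do not cover two-way or one-hierarchical two-dimensional tables, whose network structure may allow smaller factors.

## Appendix A. Proof of Theorem 2.

Taking $(t,c)=(1,0)$ in (5) gives $\rho\le\gamma$, because $h(m_\tau)\le m_\tau^2+\gamma s_\tau^2$. Write $x_+=\max\{x,0\}$. The profile with the single point $(0,\sqrt\alpha)$ gives
$$\rho(\gamma,\alpha)\ge\min_{c\ge0}\phi_\kappa(c),\qquad\phi_\kappa(c)=c^2+\gamma\,\mathbb E(1+\kappa cg-c^2g^2)_+,\qquad\kappa=\frac{\alpha-1}{\sqrt\alpha}.\tag{11}$$

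*Part (i).* Let $\alpha=1$, so that $\kappa=0$. Every point of a profile has $\sigma^2=m^2+s^2\ge1$. Fix $c$, and let $t$ be normal with mean zero and variance $c^2$, independent of $g$. Then $tm+csg$ has the law of $c\sigma g$, and
$$\mathbb Eh(c\sigma g)=c^2\sigma^2+\gamma\,\mathbb E(1-c^2\sigma^2g^2)_+\le\sigma^2\phi_0(c).$$
Hence $\Psi(\mu)\le\phi_0(c)$ for every profile, and $\rho(\gamma,1)=\min\phi_0$. By the definition of $b$,
$$\phi_0(c)\ge c^2+\gamma\,\mathbb E\big[(1-c^2g^2)\mathbf 1_{|g|<b}\big]=\gamma\Pr(|g|<b),$$
with equality at $c=1/b$. Finally, $\Pr(|g|<b)=F_1(b^2)$ and $\mathbb E[g^2\mathbf 1_{|g|<b}]=F_3(b^2)$.

*Part (ii).* By (i), $\rho(\gamma,1)<\gamma$ and $\rho(\gamma,1)=\phi_0(1/b)\ge\mathbb E\max\{1,g^2/b^2\}>1$. Averaging over the sign of $g$ in (11) gives
$$\phi_\kappa(c)=c^2+\gamma\,\mathbb E\max\Big\{(1-c^2g^2)_+,\ \tfrac12\big(1-c^2g^2+\kappa c|g|\big)\Big\}.$$
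For $\kappa>0$ and $c>0$ the second entry is strictly larger near $|g|=1/c$, so $\phi_\kappa(c)>\phi_0(c)$. Also $\phi_\kappa(0)=\gamma>\min\phi_0$. The minimum in (11) is attained, and therefore $\rho(\gamma,\alpha)>\rho(\gamma,1)$.

The same formula shows that $\phi_\kappa(c)$ is at least each of
$$\gamma(1-c^2),\qquad\tfrac{\gamma}{2}\big(1-c^2+\kappa c\,\mathbb E|g|\big),\qquad c^2.$$
Fix $\eta\in(0,1)$ and use these bounds on $[0,\eta]$, $[\eta,\sqrt\gamma]$ and $[\sqrt\gamma,\infty)$, respectively. For large $\kappa$ we get $\min\phi_\kappa\ge\gamma(1-\eta^2)$, which proves the limit.

*Part (iii).* We use two facts: $\int d(\xi)\,\mathrm d\xi=(1+\alpha)^3/6=\Theta(\alpha^3)$, and $d\ge\alpha/2$ on $[-1/2,\alpha/2]$.

For the upper bound take $t=4(\alpha^2\gamma)^{1/3}\ge4$ and $c=t/\sqrt\alpha$. Let $(m,s)$ be a point of a profile, and put $\sigma=cs$. If $s=0$, then $tm\in F$ and $d(tm)=0$. Otherwise, the density of $tm+\sigma g$ on $[-1,\alpha]$ is $O(\sigma^2/t^3)$, as two cases show.

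- If $s^2\ge\alpha/4$, then $\sigma\ge t/2$, and the density is at most $1/\sigma\le8\sigma^2/t^3$.
- If $s^2<\alpha/4$, then $d(m)<\alpha/4$, so $m<-1/2$ or $m>\alpha/2$. The mean $tm$ is then at distance at least $t/4$ from $[-1,\alpha]$. The density is at most $\sigma^{-1}e^{-t^2/(32\sigma^2)}=O(\sigma^2/t^3)$.

Hence $\mathbb Ed(tm+csg)=O(\alpha^2s^2/t)$, and
$$\mathbb Eh(tm+csg)\le\big(t^2+O(\gamma\alpha^2/t)\big)(m^2+s^2).$$
This gives $\rho=O((\alpha^2\gamma)^{2/3})$.

For the lower bound take the profile with mass 1 at $(-1,0)$, mass $1/\alpha$ at $(0,\sqrt\alpha)$, and mass $1/\alpha$ at $(-1,s)$ for each $s\in\{1,2,4,\dots\}$ with $s\le\sqrt\alpha$. Then $Q_\mu\le5$. Fix $t$ and $c\ge0$, and put $G=G_\mu(t,c)$ and $H=\max\{\sqrt G,\alpha^2\}$. The first two points show that $|t|\le H$ and $c\le H$. We claim that some point of mass $1/\alpha$ has $\mathbb Ed(tm+csg)=\Omega(\alpha^3/H)$.

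- If $c\sqrt\alpha\le\alpha$, use $(0,\sqrt\alpha)$. With constant probability $c\sqrt\alpha\,g\in[0,\alpha/2]$, so the expectation is $\Omega(\alpha)$, and $\alpha\ge\alpha^3/H$.
- If $\alpha<c\sqrt\alpha\le2H$, use the same point. The density on $[-1,\alpha]$ is $\Omega(1/H)$.
- If $c\sqrt\alpha>2H$, let $s\ge1$ be the least power of two with $cs\ge H$. Since $c\le H$, we have $cs<2H$, so $(-1,s)$ belongs to the profile. The mean $-t$ is within $2H$ of all of $[-1,\alpha]$, so the density there is again $\Omega(1/H)$.

Thus $G=\Omega(\gamma\alpha^2/H)$. If $H=\alpha^2$ this gives $G=\Omega(\gamma)$, and if $H=\sqrt G$ it gives $G=\Omega((\alpha^2\gamma)^{2/3})$. ∎

## Appendix B. Proof of Lemma 2.

A Smooth Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[n]\to[k]$ for each edge $e$ and each of its endpoints $v$. A labelling $\ell:V\to[n]$ satisfies $e=vv'$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. We use the following result of Guruswami et al. (2016), as stated in Briët et al. (2017, Theorem 2.1 of the arXiv version).

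*For all $\zeta,\eta>0$ there are integers $n=n(\zeta,\eta)$, $k=k(\zeta,\eta)$ and $t=t(\zeta)$ such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies less than a fraction $\zeta$. This holds for instances with three properties:*

- *for each $v$ and $i\ne i'$, at most a fraction $\eta$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;*
- *every set $\pi_{ev}^{-1}(j)$ has at most $t$ elements;*
- *every $V'\subseteq V$ spans at least $\frac12(|V'|/|V|)^2|E|$ edges.*

Choose $\zeta=\delta^{10}/1024$, which fixes $t$, and then $\eta=\zeta/t^4$. By (7) the map $Z$ is injective, so it has a rational left inverse $Z^-$ of constant size. Put $\lambda_v=Z^-\xi_v$, and consider the following linear forms in $\xi$:
$$(\xi_v-Z\lambda_v)_{\tau,x}\qquad\text{for }v\in V,\ (\tau,x)\in\Omega,$$
$$\sum_{i\in\pi_{ev}^{-1}(j)}\lambda_{vi}-\sum_{i\in\pi_{ev'}^{-1}(j)}\lambda_{v'i}\qquad\text{for }e=vv'\in E,\ j\in[k].\tag{12}$$
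The rows of $C$ are these forms, multiplied by one constant integer that is at least $4/\delta$ and clears all denominators. The entries of $C$ are bounded by a constant. If $\ell$ satisfies all edges, then $\xi_v=Ze_{\ell(v)}$ gives $C\xi=0$, which is the YES case.

Now suppose that every labelling satisfies less than a fraction $\zeta$, and let $\|C\xi\|_\infty\le1$. All the forms above are then at most $\delta/4$ in absolute value. It remains to show that the set $V'$ of indices violating (8) has at most $\delta|V|$ elements. Assume it has more. For $v\in V'$ let
$$A_v=\{i:|\lambda_{vi}|\ge\delta/4\},\qquad A'_v=\{i:|\lambda_{vi}|\ge\delta/(4t)\}.$$
Since $\|\lambda_v\|_\infty\ge\delta$ and $\|\lambda_v\|_2\le1/\delta$, we have $1\le|A_v|\le16/\delta^4$ and $|A'_v|\le16t^2/\delta^4$.

Call an edge inside $V'$ *good* if $\pi_{ev}$ is injective on $A'_v$ at both of its endpoints $v$. By the first property, the number of edges inside $V'$ that are not good is at most
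$$\sum_{v\in V'}\deg(v)\,\eta\,|A'_v|^2/2\le\eta\,(16t^2/\delta^4)^2|E|=\delta^2|E|/4.$$
By the third property, at least $\delta^2|E|/4$ edges are therefore good.

Let $e=vv'$ be good. Choose $i$ with $|\lambda_{vi}|\ge\delta$, and put $j=\pi_{ev}(i)$. The other elements of $\pi_{ev}^{-1}(j)$ lie outside $A'_v$, so together they contribute at most $\delta/4$. The first sum in (12) thus has absolute value at least $3\delta/4$, and the second at least $\delta/2$. In the second sum at most one index lies in $A'_{v'}$, and the rest contribute at most $\delta/4$. Hence some $i'\in A_{v'}$ has $\pi_{ev'}(i')=j$.

Label each $v\in V'$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\delta^4/16)^2$. The expected fraction of satisfied edges is then at least $\delta^{10}/1024=\zeta$, a contradiction. ∎
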